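# Rationing Sales under Partial Information about Product Reliability: An Approximation Scheme for the Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a company that chooses in each period how many units to sell while it learns their reliability from the units already in the field. Regret is the expected profit lost relative to a company that knows the reliability. The dynamic program that minimizes regret is exponential in both the number of failure types and the warranty duration. We remove both exponentials, assuming deterministic demand, bounded unit profits and the ability to sample from the posterior. With constant demand and a fixed number of products, we come within a factor $1+\epsilon$ of the optimal regret, plus an additive tolerance $\delta$, for any prior and any pattern of delayed or age dependent feedback. With arbitrary demands, one product and constant failure probabilities, the same guarantee holds with the expected loss on one unit added. For fixed $\epsilon$, the effort is polynomial in the number of customers, the horizon, the warranty duration and the ratio of the profit range to $\delta$. Both results rest on a structural fact: every policy can be imitated, on every sample path, by one that consults the data through only logarithmically many yes or no questions. In the first setting, polynomial dependence on $1/\epsilon$ is impossible unless NP $\subseteq$ BPP.

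*Key words:* warranties; rationing; Bayesian learning; delayed feedback; approximation schemes

## 1. Introduction

A company that is unsure about the reliability of a product has more choices than selling to everyone or withdrawing. It can release a limited number of units, watch them, and release more if they hold up. Each unit that it sells is both a liability and a lasting source of information.

**Example 1: Phased Launch.** A provider introduces a repair contract for a new machine. Demand is small at first and peaks later. The provider can cap enrollment, but it must enroll enough machines early to know the repair costs before the peak.

**Example 2: Competing Designs.** A manufacturer can fill a steady flow of orders with any of a few designs. The designs share components, so their failure probabilities are correlated. Some defects appear only after months of use.

Ding et al. (2014) formulate the version of this problem in which the only decision is when to stop selling. They give structural results, bounds and heuristics, and they close by raising rationing and general correlations as open directions. Rationing changes the nature of the problem. The decisions now control the flow of information, so the state must record the age profile of the units in the field, in addition to a belief about every failure type.

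In this paper, we show that the rationing problem nevertheless has an approximation scheme (Theorem 1). The benchmark is the optimal adaptive policy, and the guarantee is multiplicative in its regret, up to a tolerance that can be made inverse polynomially small. We assume deterministic demand, bounded unit profits and a posterior sampler. The number of failure types affects only the cost of drawing and handling a sample.

The main step is to bound how much adaptivity is needed. Suppose that there are $J$ products and $N$ customers who arrive at a constant rate. We construct one data free procedure that asks $O(J^7\epsilon^{-3}\log N)$ yes or no questions, each at a time fixed by the previous answers. For every policy, the questions can be answered from the available data so that the procedure sells at most $1+\epsilon$ times as much of *every* product as that policy, on *every* sample path (Propositions 1 and 2). The feedback may be delayed, age dependent and correlated across products. Our scheme therefore also covers Bayesian bandits with delayed responses and a fixed number of arms.

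When demand varies over time, we give a second procedure for one product with constant failure probabilities. It has logarithmically many questions as well, and it may sell one further unit (Proposition 3). We then show that near optimal answers to logarithmically many questions can be computed in polynomial time (Proposition 4). The degrees of the polynomials are large, so our results concern tractability rather than practical speed. With constant demand and general feedback, a fully polynomial scheme is impossible unless NP $\subseteq$ BPP (Proposition 5).

Section 2 reviews earlier work, and Section 3 gives the model and the main theorem. Sections 4 and 5 construct the two procedures. Section 6 computes the answers, Section 7 gives the lower bounds and Section 8 concludes.

## 2. Literature Review

Three lines of work bear on our results. The first concerns learning from units in the field. Ding et al. (2014) introduce the model with multiple failure types that we extend. Laiho et al. (2025) characterize the optimal expansion path in a continuum model where past actions keep generating information. For optimal stopping, Goldberg and Chen (2018) obtain any fixed additive accuracy in polynomial time by simulation. Their method concerns an observed process that the decisions do not affect.

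The second line concerns Bayesian bandits. Eick (1988) and Hardwick et al. (2006) study delayed responses. The closest algorithmic work is Guha et al. (2010), who point out that the outstanding plays make the state space exponential in the delay even for one arm. They obtain a constant fraction of the optimal reward for independent arms, under a restriction on the delays. Their idea of playing early and withholding the outcomes in order to simulate another policy underlies both of our imitation arguments. Joulani et al. (2013) also replay a policy on stored feedback. For the expected number of suboptimal plays, Thompson sampling is within a factor of two of optimal. Guha and Munagala (2014) show this for two arms, and Sellke and Valiant (2026) show it for independent arms that evolve only when played. We are not aware of an earlier polynomial time $1+\epsilon$ guarantee for the regret under general priors and delayed feedback.

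The third line supplies tools. Batched bandit policies attain good regret rates with few updates, often on geometric grids; see Perchet et al. (2016), Esfandiari et al. (2021) and Kalkanlı and Özgür (2021). We also use geometric grids, but we must preserve the regret of an arbitrary policy within $1+\epsilon$, and we must limit the total number of bits in all updates. Section 6 combines sparse sampling (Kearns et al. 2002) with multilevel Monte Carlo (Giles 2008). Recursive multilevel estimators appear in Beck et al. (2020) and Syed and Wang (2023). We include a short analysis to make the dependence on the depth explicit.

## 3. Problem Formulation

There are periods $t=1,\ldots,\tau$, with a known integer demand $D_t$ in period $t$. Let $N=\sum_t D_t\ge1$. Each customer receives one of $J\ge2$ products. Turning a customer away counts as a product that earns nothing and reveals nothing. We write $Q_{jt}$ for the cumulative sales of product $j$ through period $t$.

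Product $j$ has an unknown expected unit profit $\mu_j$. We assume that the gaps $\Delta_j=\max_i\mu_i-\mu_j$ lie in $[0,B]$. In Ding et al. (2014), a unit earns $r$ and is covered for $K$ periods. In each covered period it suffers failure type $i\in\{1,\ldots,n\}$ with unknown probability $p_i$, at cost $c_i$. Its expected profit is thus $r-K\boldsymbol c^\top\boldsymbol p$.

### 3.1. Learning Dynamics

A *scenario* $\omega$ consists of the gaps and all potential observations. Each observation takes values in a finite set. The prior is an arbitrary distribution over scenarios. We consider two settings.

**Setting I (constant demand, general feedback).** Here $D_t=D$ for all $t$. The $q$-th unit sold of product $j$ has *serial number* $q$ and carries reports $Y_{jq1},\ldots,Y_{jq\tau}$. If it is sold in period $s$, then $Y_{jqh}$ is seen at the start of period $s+h$. An outside signal may also arrive at the start of each period $t\ge2$, whatever has been sold. Reports can be blank, so this setting includes finite warranties, reporting lags and age dependent failures. The outside signals can be the failures of units from an earlier test marketing stage.

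**Setting II (arbitrary demand, constant failure probabilities).** Here the demands are arbitrary, product 1 is sold under a warranty of $K$ periods, and product 2 is no sale. No units are in the field at the start. Write $Q_t=Q_{1t}$, with $Q_t=0$ for $t\le0$. Each covered unit produces one record per period, so the number of records available at the start of period $t$ is

$$M_t=\sum_{h=1}^{K}Q_{t-h}. \tag{1}$$

With constant failure probabilities, it does not matter which unit produces a record. Accordingly, the scenario contains a single sequence $Y_1,\ldots,Y_{KN}$, and the company has seen its first $M_t$ terms. A record lists the failure types that occurred, and these may be correlated.

### 3.2. Regret and the Main Result

A policy $\pi$ allocates the demand in each period using the observations so far. Its regret is

$$\mathrm{Reg}(\pi)=\mathbb E\Big\{\sum_{j=1}^J\Delta_j\,Q_{j\tau}\Big\}.$$

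When the units of each product are independent and identically distributed given the unknown parameters, this is the expected profit lost relative to knowing those parameters. Let $\mathrm{Reg}^*$ be the minimum regret. There are finitely many histories, so a deterministic policy attains it.

A simple case shows why both rationing and a guarantee in terms of regret matter. Take one product with a fixed beta prior under which its profit can have either sign, fix $\tau\ge2$, and let $D$ grow. A policy that only stops or continues treats the first $D$ customers alike and has regret $\Omega(D)$. Selling $\lceil D^{2/3}\rceil$ units first gives an estimate of the unit profit with mean absolute error $O(D^{-1/3})$. Following the sign of this estimate yields regret $O(D^{2/3})$. An error equal to a fixed fraction of the total profit would swamp this regret.

We access the prior through a *sampler*, which takes a history of observations and draws a scenario from the posterior. For independent beta priors, one call draws $n$ beta variables and $O(nKN)$ Bernoulli variables. We count arithmetic operations at unit cost.

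**THEOREM 1 (Approximation Scheme).** *Let $\epsilon\in(0,1]$ and $\delta\in(0,B]$.*

*(a) In Setting I, there is a randomized policy with regret at most $(1+\epsilon)\,\mathrm{Reg}^*+\delta$ that makes at most $(2N)^{O(J^7/\epsilon^3)}(B/\delta)^4$ sampler calls.*

*(b) In Setting II, there is a randomized policy with regret at most $(1+\epsilon)\,\mathrm{Reg}^*+\mathbb E\{\Delta_1\}+\delta$ that makes at most $(2KN)^{O(1/\epsilon)}(B/\delta)^4$ sampler calls.*

*The implied constants are absolute. The remaining work is at most the stated bound times a polynomial in $N$, $\tau$, $J$ and the size of a scenario.*

The first sale in Setting I is made without data, so $\mathrm{Reg}^*\ge\rho:=\min_j\mathbb E\{\Delta_j\}$. If $\rho>0$, then taking $\delta=\epsilon\rho$ in part (a) gives the purely multiplicative guarantee $1+2\epsilon$, with effort polynomial in $B/\rho$. The extra term in part (b) is the expected loss on one unit, $\mathbb E\{[K\boldsymbol c^\top\boldsymbol p-r]^+\}$.

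### 3.3. Protocols

A *protocol* is a deterministic procedure that never sees the data. At the start of each period it asks zero or more yes or no questions, and then it chooses the sales. Everything that it does, including whether to ask, depends only on the earlier answers. Its *depth* is the largest total number of questions over all answer sequences.

A *staged policy* runs a protocol and answers each question from the observations available when the question is asked. The data cannot interrupt a protocol: finding out that nothing has changed uses up a question. Hats will denote the quantities of a staged policy.

Both of our protocols use a grid with a parameter $\eta\in(0,1]$. The grid starts at 0, and the successor of a grid point $\ell$ is $\ell^+=\lfloor(1+\eta)\ell\rfloor+1$. A *level* is a grid point, initially 0. To *review* a level, the protocol repeatedly asks whether to replace it by its successor, stopping at the first no or once the level is at least $N$. Since $\ell^+>(1+\eta)\ell$, a level is raised at most $\Lambda=2+\log_{1+\eta}N$ times. If $\ell$ is the smallest grid point that is at least an integer $Q\ge0$, then

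$$Q\le\ell\le(1+\eta)Q. \tag{2}$$

Indeed, for $Q\ge1$ the predecessor of $\ell$ is at most $Q-1$, so $\ell\le(1+\eta)(Q-1)+1$.

## 4. Constant Demand and General Feedback

In this section, we work in Setting I. The plan is to replay a given policy slightly behind real time. Because feedback depends on age, a replay that loses a period may never recover it. We must therefore keep the total lost time small while rarely looking at the data.

### 4.1. The Protocol

Set

$$\beta=\frac{\epsilon}{6J},\qquad \eta=\frac{\beta}{2J},\qquad \gamma=\frac{\beta^2}{4J},\qquad H=\Big\lceil\frac{J+1}{\gamma}\Big\rceil .$$

In each of the first $H$ periods, the protocol asks for the binary digits of the sales vector, replacing an infeasible answer by a fixed feasible vector. Afterwards, it keeps a level $\ell_j$ and a *quota* $L_j=\lfloor(1+\beta)\ell_j\rfloor$ for each product. It also keeps a number $g$, which starts at 0 and increases by $\gamma$ at the end of each period after $H$.

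**Reviews.** The first review is in period $H+1$. At a review, the protocol reviews all $J$ levels. If any level is raised, it halves $g$. It then schedules the next review $1+\lfloor g\rfloor$ periods later.

**Sales.** Customers are handled one at a time. Each receives a product with the smallest cumulative sales among those whose cumulative sales are below quota. We call this a *regular* sale. If no product is below quota, the customer receives a product with the largest quota. We call this an *overflow* sale. Ties are broken by index.

**PROPOSITION 1 (Logarithmic Depth).** *This protocol has depth $O(J^7\epsilon^{-3}\log 2N)$.*

*Proof.* Since $1+\lfloor g\rfloor\ge(1+g)/2$, the quantity $1+g$ grows by a factor of at least $1+\gamma/2$ between consecutive reviews. Halving $g$ divides this quantity by at most two, and it happens at most $J\Lambda$ times. Since $g\le\tau\le N$, the number $R$ of reviews satisfies $(1+\gamma/2)^{R-1}\le2^{J\Lambda}(1+N)$. Thus $R=O(J\log(2N)/(\eta\gamma))$. The number of questions is at most $HJ\lceil\log_2(D+1)\rceil+J\Lambda+JR$, which has the stated order. $\square$

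### 4.2. Imitating an Arbitrary Policy

**PROPOSITION 2 (Imitation under Constant Demand).** *For every deterministic policy $\pi$ in Setting I, there is a staged policy for this protocol such that, in every scenario,*

$$\hat Q_{jt}\le(1+\epsilon)\,Q_{jt}\qquad\text{for all } j \text{ and } t.$$

We first specify the answers. Fix a scenario and let $Q_{jt}$ be the sales of $\pi$ in it. Define a *replay clock* $s_t$ and *targets* $P_{jt}$ by $s_0=0$ and

$$P_{jt}=Q_{j,\,s_{t-1}+1},\qquad s_t=\begin{cases}s_{t-1}+1&\text{if }\hat Q_{jt}\ge P_{jt}\text{ for all }j,\\ s_{t-1}&\text{otherwise.}\end{cases}$$

In the second case, period $t$ is a *stall*. In the first $H$ periods, the answers spell out the sales of $\pi$, so $s_t=t$. At a review in period $t$, the answers raise each $\ell_j$ to the smallest grid point that is at least $P_{jt}$.

These answers use only available data. To see this, take a unit that $\pi$ sells in period $u\le s_{t-1}$, and let $t'$ be the period in which the clock reached $u$. The staged policy sold the unit with the same product and serial number no later than $t'$. The clock advances by at most one per period, so $t-t'\ge s_{t-1}+1-u$. At the start of period $t$, this unit is therefore at least as old as it is under $\pi$ at the start of period $s_{t-1}+1$. The outside signals are available too, because $s_{t-1}+1\le t$. Thus the staged policy can compute the decisions of $\pi$ one after another through period $s_{t-1}+1$.

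The targets and quotas are nondecreasing in $t$, and

$$P_{jt}\le Q_{jt},\qquad \sum_jP_{jt}=D(s_{t-1}+1),\qquad \hat Q_{jt}\ge Q_{j,s_t}. \tag{3}$$

For $t>H$, let $L_{jt}$ be the quota used in period $t$, and let $p(t)$ be the last review period up to $t$. Since $g\le\gamma t$, we have $t-p(t)\le\gamma t$. By (2),

$$\max\big\{P_{j,p(t)},\ (1+\beta)P_{j,p(t)}-1\big\}\le L_{jt}\le(1+\beta)(1+\eta)P_{jt}. \tag{4}$$

The next lemma is the heart of the argument. Its last case uses a busy period argument of the kind familiar from priority scheduling.

**LEMMA 1 (Small Lag).** *For all $t$, we have $t-s_t\le3\beta t$.*

*Proof.* We divide the stalls into three types.

*Type 1: some target exceeds its quota.* Such a period is not a review period, and the next review, if there is one, raises a level. An interval between reviews that begins with the value $g$ contains at most $g$ periods without a review. If it contains a type 1 stall, then the review that ends it removes at least $g/2$ from $g$. The total removed up to period $t$, plus the value of $g$ just after review $p(t)$, is at most $\gamma t$. Hence there are at most $2\gamma t$ type 1 stalls up to period $t$.

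In any other stall $t$, choose $j$ with $\hat Q_{jt}<P_{jt}$, and put $q=\hat Q_{jt}+1$. Then $q\le P_{jt}\le L_{jt}$. Product $j$ was below quota throughout the period, with cumulative sales less than $q$. By the sales rule, all $D$ sales in period $t$ were regular and had serial numbers at most $q$.

*Type 2: $q\le\beta Dt/J$.* At most $\beta Dt$ units in total have serial numbers at most $\beta Dt/J$. Each type 2 stall up to period $t$ uses $D$ of them. Hence there are at most $\beta t$ such stalls.

*Type 3: $q>\beta Dt/J$.* Let $E_t=t-(1+\beta)s_t$. We claim that in this case

$$E_t\le\beta t/2\qquad\text{or}\qquad E_t\le E_u\ \text{ for some }u<t. \tag{5}$$

Call a period after $H$ *busy* if all of its sales are regular and have serial numbers at most $q$. Period $t$ is busy.

Suppose first that all of the periods $H+1,\ldots,t$ are busy. Then there has been no overflow sale, so $\hat Q_{it}\le L_{it}$ for all $i$. Summing and using (3) and (4) gives $t\le(1+\beta)(1+\eta)(s_t+1)$. Therefore $E_t\le\eta t+2\le(\eta+\gamma)t\le\beta t/2$.

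Otherwise, let $t_0$ be the last period in $\{H+1,\ldots,t\}$ that is not busy, and let $p=p(t_0)$. Period $t_0$ contains an overflow sale or a regular sale with serial number above $q$. In either case, the sales rule implies $\hat Q_{it_0}\ge\min\{L_{it_0},q\}$ for all $i$. Counting the sales in the busy periods that follow gives

$$D(t-t_0)\le\sum_i\Big[\min\{L_{it},q\}-\min\{L_{it_0},q\}\Big]. \tag{6}$$

By (4),

$$\min\{L_{it},q\}\le\min\{(1+\beta)P_{it},q\}+\eta q,\qquad \min\{L_{it_0},q\}\ge\min\{(1+\beta)P_{ip},q\}-1.$$

Thus the $i$-th term in (6) is at most $(1+\beta)(P_{it}-P_{ip})+\eta q+1$.

The term for product $j$ satisfies a better bound. Since $\hat Q_{jt_0}<q$, we have $L_{jt_0}<q$. Using also $q\le P_{jt}$, this term is

$$q-L_{jt_0}\le(1+\beta)(P_{jt}-P_{jp})-\beta q+1.$$

We add these bounds and use (3), $s_t=s_{t-1}$ and $J\eta=\beta/2$ to obtain

$$D(t-t_0)\le(1+\beta)D(s_t-s_{p-1})-\beta q/2+J.$$

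Because $t>H$ and $t_0-p\le\gamma t$, we have

$$\beta q/2>2\gamma Dt\ge D(\gamma t+1+J)\ge D(t_0-p+1)+J.$$

The last two displays give $t-(p-1)\le(1+\beta)(s_t-s_{p-1})$. This says that $E_t\le E_{p-1}$, which proves (5).

To finish, let $C_t$ be the number of stalls of types 1 and 2 up to period $t$. The quantity $E_t$ starts at zero, decreases when the clock advances and increases by one in a stall. Induction using (5) gives $E_t\le\beta t/2+C_t$. Since $C_t\le(2\gamma+\beta)t$, we get $E_t\le2\beta t$. Therefore $t-s_t=E_t+\beta s_t\le3\beta t$. $\square$

*Proof of Proposition 2.* The result is immediate for $t\le H$. Since $Q_{jt}$ is nondecreasing, it suffices to consider a period $t>H$ in which the staged policy sells product $j$. If its last sale of $j$ in this period is regular, then (3) and (4) give

$$\hat Q_{jt}\le L_{jt}\le(1+\beta)(1+\eta)Q_{jt}\le(1+\epsilon)Q_{jt}.$$

If this sale is an overflow sale, then $j$ has the largest quota. Writing $p=p(t)$ and using (3), (4) and Lemma 1,

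$$(1+\beta)(1+\eta)Q_{jt}\ge L_{jt}\ge\max_iP_{ip}\ge\frac{Ds_p}{J}\ge\frac{(1-3\beta)(1-\gamma)Dt}{J}.$$

Since $\beta\le1/12$, it follows that $Dt\le2JQ_{jt}$. By (3), the differences $\hat Q_{it}-Q_{i,s_t}$ are nonnegative, and they sum to $D(t-s_t)$. Hence

$$\hat Q_{jt}\le Q_{jt}+3\beta Dt\le(1+6\beta J)Q_{jt}=(1+\epsilon)Q_{jt}.\qquad\square$$

## 5. Arbitrary Demand and Constant Failure Probabilities

In this section, we work in Setting II. Falling behind is no longer acceptable, since one missing record just before a demand peak can be costly. We therefore run *ahead* of the policy that we imitate. A few extra units in the field produce a growing surplus of records. These records reveal what the policy will do in later periods, which allows us to skip reviews.

Let $\eta=\epsilon/3$ and $\kappa=\eta/(1+\eta)$. The protocol keeps one level $\ell$ and the quota $L=\ell^+$, so that $L-\ell\ge\kappa L$. It also keeps the number $m$ of records available at the last review, with $m=-1$ initially.

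A period is *rationed* if some of its demand is not served. Let $R_t$ be the cumulative sales at the end of the last rationed period up to $t$, with $R_t=0$ if there is none. Define

$$G_t=\kappa\sum_{h=1}^KR_{t-h}.$$

This quantity will be a guaranteed surplus of records. Period $t$ has a review if and only if

$$\hat Q_{t-1}+D_t>L\qquad\text{and}\qquad\hat M_t-G_t>m. \tag{7}$$

At a review, the protocol sets $m=\hat M_t$ and reviews the level. In every period, it then sells up to the current quota, so $\hat Q_t=\min\{L,\hat Q_{t-1}+D_t\}$. All of these quantities are determined by the earlier answers.

**PROPOSITION 3 (Imitation under Arbitrary Demand).** *This protocol has depth $O(\epsilon^{-1}\log2KN)$. For every deterministic policy $\pi$ in Setting II, there is a staged policy for it such that, in every scenario,*

$$Q_\tau\le\hat Q_\tau\le(1+\epsilon)Q_\tau+1.$$

*Proof.* We begin with the depth. Call a review *idle* if it does not raise the level. Suppose that an idle review in period $t$ is followed by the next review in period $t'$. Period $t$ is rationed, so $R_u=\hat Q_u=L$ for $t\le u<t'$. Also, $R_u\le\hat Q_u$ for all $u$. Therefore

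$$G_{t'}-G_t=\kappa\sum_{u=t}^{t'-1}(R_u-R_{u-K})\ge\kappa\sum_{u=t}^{t'-1}(\hat Q_u-\hat Q_{u-K})=\kappa(\hat M_{t'}-\hat M_t)>\kappa G_{t'},$$

where the last step is (7) in period $t'$. Thus $G_{t'}>(1+\eta)G_t$. Moreover, $G_{t'}\ge\kappa R_{t'-1}\ge\kappa$. The sequence $G_t$ is nondecreasing and at most $\kappa KN$, so there are at most $2+\log_{1+\eta}(KN)$ idle reviews. There are at most $\Lambda$ other reviews, at most $\Lambda$ yes answers, and at most one no answer per review. This proves the depth bound.

To specify the answers, let

$$\Psi(m)=\max\{Q_u:\ 1\le u\le\tau,\ M_u\le m\},\qquad\Psi(-1)=0.$$

One can compute $\Psi(m)$ from the first $m$ records, by running $\pi$ until it needs a further record. At a review, the answers raise $\ell$ to the smallest grid point that is at least $\Psi(m)$. Since $\Psi(m)\le Q_\tau$, inequality (2) gives

$$\hat Q_\tau\le\ell^+\le(1+\eta)^2Q_\tau+1\le(1+\epsilon)Q_\tau+1.$$

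For the lower bound, we prove by induction that $\hat Q_t-Q_t\ge\kappa R_t$. Suppose that this holds before period $t$. Then (1) gives $M_t\le\hat M_t-G_t$. If period $t$ is not rationed, then $\hat Q_t-Q_t$ does not decrease and $R_t=R_{t-1}$, as required.

If period $t$ is rationed, then the first condition in (7) held. Either there was a review, after which $m=\hat M_t$, or the second condition failed. In both cases $M_t\le m$, and so $Q_t\le\Psi(m)\le\ell$. Hence $\hat Q_t-Q_t\ge L-\ell\ge\kappa L=\kappa R_t$. $\square$

## 6. Computing the Answers

Propositions 2 and 3 show that good answers exist, but they describe these answers through an optimal policy that we do not know. In this section, we optimize over the answers directly. Plain nested simulation would take polynomially many samples for each question, which is too many at logarithmic depth. A multilevel estimator loses only a constant factor per question.

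**PROPOSITION 4 (Optimizing over a Protocol).** *Consider a protocol of depth $d\ge1$ in either setting, and let $\delta\in(0,B]$. There is a randomized staged policy whose regret exceeds that of the best staged policy for this protocol by at most $\delta$, and which makes at most $d\,2^{12d}(4dNB/\delta)^4$ sampler calls.*

*Proof.* The answer sequences form a binary tree. An internal node $v$ determines the current period and all earlier sales. It therefore determines which coordinates $\omega_v$ of the scenario have been observed. These sets of coordinates grow along each path.

At a leaf $v$, let $U_v=\sum_j\Delta_j\hat Q_{j\tau}/(NB)\in[0,1]$, where the sales are those of the leaf. At an internal node $v$ with children $w$, let

$$\Gamma_w=\mathbb E\{U_w\mid\omega_v\},\qquad U_v=\min_w\Gamma_w.$$

By backward induction, the best staged policy has regret $NB\,\mathbb E\{U_{\rm root}\}$.

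We define estimators $\tilde U_{v,i}$ of $U_v$ for integers $i\ge-1$. Put $\tilde U_{v,-1}=0$. At a leaf, put $\tilde U_{v,i}=U_v$ for $i\ge0$. At an internal node and for $i\ge0$, put $\tilde U_{v,i}=\min_w\tilde\Gamma_{w,i}$, where

$$\tilde\Gamma_{w,i}=\sum_{l=0}^{i+1}\frac1{n_l}\sum_{b=1}^{n_l}\Big[\tilde U_{w,l}(\omega^{lb})-\tilde U_{w,l-1}(\omega^{lb})\Big],\qquad n_l=18\cdot8^{\,i+1-l}.$$

The scenarios $\omega^{lb}$ are independent draws given $\omega_v$, and all recursive calls use fresh randomness.

We claim that, for every input, $\tilde U_{v,i}$ has mean squared error at most $4^{-i}$ and uses at most $2^{12h}16^i$ calls, where $h$ is the height of $v$. The claim is clear at leaves and for $i=-1$. Assume that it holds for the children of $v$.

The expectation of $\tilde\Gamma_{w,i}$ telescopes, so its squared bias is at most $4^{-(i+1)}$. Each bracket has second moment at most $(2^{-l}+2^{-l+1})^2=9\cdot4^{-l}$. The variance is therefore at most $\sum_l9\cdot4^{-l}/n_l\le4^{-(i+1)}$. Thus $\tilde\Gamma_{w,i}$ has mean squared error at most $4^{-i}/2$. The squared error of the minimum is at most the sum of the two squared errors, which gives the error bound. The number of calls is at most

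$$2\sum_{l=0}^{i+1}n_l\big(1+2\cdot2^{12(h-1)}16^l\big)\le216\cdot2^{12(h-1)}16^{i+1}\le2^{12h}16^i,$$

and the claim follows.

Now take the smallest $i$ with $2^i\ge2dNB/\delta$. At each node $v$ that it reaches, the policy computes both estimates $\tilde\Gamma_{w,i}$ from the real observations and moves to a child with the smaller estimate. The excess $\Gamma_w-U_v$ of the chosen child is at most the sum of the two absolute errors. Its conditional expectation is therefore at most $2\cdot2^{-i}$.

The event that the policy moves to $w$ depends only on $\omega_v$ and on independent randomness. On this event, $U_w$ and $\Gamma_w$ have the same expectation. Summing over the at most $d$ moves, the regret exceeds $NB\,\mathbb E\{U_{\rm root}\}$ by at most $2dNB\,2^{-i}\le\delta$. Finally, $2^i\le4dNB/\delta$, which gives the bound on the calls. $\square$

*Proof of Theorem 1.* Let $\pi$ be a deterministic optimal policy. In Setting I, multiply the inequality in Proposition 2 by $\Delta_j\ge0$, sum over $j$ and take expectations. This shows that some staged policy has regret at most $(1+\epsilon)\mathrm{Reg}^*$. In Setting II, Proposition 3 gives

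$$\Delta_1\hat Q_\tau+\Delta_2(N-\hat Q_\tau)\le(1+\epsilon)\big[\Delta_1Q_\tau+\Delta_2(N-Q_\tau)\big]+\Delta_1,$$

so some staged policy has regret at most $(1+\epsilon)\mathrm{Reg}^*+\mathbb E\{\Delta_1\}$.

Neither protocol depends on $\pi$ or on the prior, and each can be advanced to its next question in polynomial time. The theorem follows from Proposition 4 and the depth bounds in Propositions 1 and 3. $\square$

## 7. Lower Bounds

We first show that part (a) of Theorem 1 cannot be made fully polynomial at its level of generality. The proof is in Appendix A. It uses reports that depend on both age and serial number, so it leaves open the special case of independent beta priors.

**PROPOSITION 5 (No Fully Polynomial Scheme).** *In Setting I, computing $\mathrm{Reg}^*$ is NP-hard even when $J=2$, $D=B=1$ and the prior is an explicit list of scenarios. Unless NP $\subseteq$ BPP, no randomized algorithm attains regret $(1+\epsilon)\mathrm{Reg}^*+\delta$ on all such instances in time polynomial in the input size, $N$, $1/\epsilon$ and $1/\delta$.*

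The next result shows that the logarithm in Proposition 1 is necessary. It also shows that Proposition 2 does not extend to arbitrary demand with logarithmic depth, which is why Section 5 needs constant failure probabilities.

**PROPOSITION 6 (Lower Bounds on the Depth).** *Consider two products with the general feedback of Setting I. Suppose that a protocol can imitate every deterministic policy so that $\hat Q_{j\tau}\le2Q_{j\tau}$ for both products in every scenario. If $D_t=1$ for all $t$, then its depth is at least $\lfloor\log_2\tau\rfloor$. If $D_t=1$ for $t<\tau$ and $D_\tau=5\tau$, then its depth is at least $\tau-1$.*

*Proof.* Let an outside alarm arrive in some period $\sigma\ge2$, or never.

For the first claim, let $\pi$ sell product 1 before the alarm and product 2 from then on. Without an alarm, the imitation sells only product 1. On this path, it must ask a question in $\{\sigma,\ldots,2\sigma-1\}$ whenever $2\sigma-1\le\tau$. Otherwise, with an alarm at $\sigma$, it would sell at least $2\sigma-1$ units of product 1, against $\sigma-1$ for $\pi$. The protocol must also ask a question in period 1, since it can imitate both constant policies. Taking $\sigma=2,4,8,\ldots$ proves the claim.

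For the second claim, let $\pi$ sell product 2 unless there is an alarm at some $\sigma<\tau$. In that case, it sells one unit of product 1 in period $\sigma$. The report of this unit at age $\tau-\sigma$ names a product, which $\pi$ gives to all customers in period $\tau$. All other reports are blank.

Without an alarm, the imitation never sells product 1. If it asks no question in period $\sigma$ on this path, then with an alarm at $\sigma$ it misses the report. It then sells at least $5\tau/2$ units of some product whichever product is named. When the other product is named, $\pi$ sells at most $\tau$ units of this one, which is a contradiction. Hence there is a question in each of the periods $2,\ldots,\tau-1$, and again in period 1. $\square$

## 8. Conclusions and Extensions

We showed that a company that rations sales in order to learn reliability needs only logarithmically many binary decisions, in each of our two settings. Given a posterior sampler, this fact yields an approximation scheme for the optimal regret in which neither the number of failure types nor the feedback delay appears in the exponent.

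Two extensions follow directly. Proposition 2 holds for all periods at once, so summation by parts extends Theorem 1(a) to regret with nonincreasing period weights in $[0,1]$, including discounting. Also, Propositions 2 and 3 hold in every scenario, so their regret comparisons hold at every fixed value of the failure probabilities, without a prior.

Several questions remain. We have not treated random demand, or arbitrary demand together with age dependent failures. Proposition 6 shows that the latter needs more than our form of imitation. We do not know whether the extra unit in Theorem 1(b) can be removed. Our policies may resume sales after a pause, so they do not apply when stopping must be permanent. Finally, the exponents would have to be reduced substantially before the scheme could be used in practice.

## Appendix A: Proof of Proposition 5

We reduce from minimum vertex cover, which is NP-hard (Karp 1972). Take a graph with vertices $1,\ldots,V$ and edge set $\mathcal E$. Put $T=2V+2$ and $A=2|\mathcal E|T+V+1$.

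**The instance.** Product 1 is a sale and product 2 is no sale. A scenario is either *bad*, with $(\Delta_1,\Delta_2)=(1,0)$, or *good*, with $(\Delta_1,\Delta_2)=(0,1)$. Every observation is blank or announces which of the two is the case. The probabilities of the scenarios are proportional to the following weights.

- For each vertex $j$, there is a good scenario of weight $w_j=A(4V-4j+3)-1$. Unit $j$ announces it at age 1.
- For each edge $\{i,j\}$, there is a good scenario of weight 2. Unit $i$ announces it at age $T-2i$, and unit $j$ announces it at age $T-2j$.
- Bad scenarios are announced by an outside signal or never. The weight of those still unannounced at the start of period $s$ is $\phi(s)=F+A\,([2V+1-s]^+)^2$, where $F$ is one more than the total good weight. Since $\phi$ is nonincreasing, this defines nonnegative weights.

After an announcement, there need be no further regret. Before one, a deterministic policy follows a fixed schedule of sale periods $s_1<s_2<\cdots$. We measure the cost of a schedule as its regret times the total weight. This cost is an integer.

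Call a schedule *standard* if it has exactly $V$ sales and $s_j\in\{2j-1,2j\}$ for all $j$. For $\tau\ge T$, the cost of a standard schedule does not depend on $\tau$ and is polynomially bounded. Choose a polynomially large $\tau\ge T$ such that $\tau-V$ exceeds all of these costs.

**Optimal schedules are standard.** With fewer than $V$ sales, the scenario of vertex $V$ is never announced, and it costs at least $\tau-V$. A sale beyond the $V$-th reveals nothing, costs at least $F$ and saves less than $F$. An optimal schedule therefore has exactly $V$ sales.

The bad scenarios and the vertex scenarios then contribute $\sum_j\psi_j(s_j)$, where $\psi_j(s)=\phi(s)+w_j(s-j)$. The function $\psi_j$ is convex. The difference $\psi_j(s)-\psi_j(s+1)$ equals $2A+1$, $1$ and $1-2A$ at $s=2j-2$, $2j-1$ and $2j$, respectively. Thus

$$\psi_j(2j-1)=\psi_j(2j)+1,\qquad \psi_j(s)\ge\psi_j(2j)+A\quad\text{for }s\notin\{2j-1,2j\}.$$

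Every standard schedule costs at most $\sum_j\psi_j(2j)+V+2|\mathcal E|T$, which is less than $\sum_j\psi_j(2j)+A$. Hence every optimal schedule is standard.

**The cost of a standard schedule.** Let $S=\{j:s_j=2j-1\}$. The scenario of an edge is announced in period $T-1$ if $S$ covers the edge, and in period $T$ otherwise. All $V$ sales precede the announcement. Up to a known constant, the cost is therefore

$$|S|+2\cdot\#\{\text{edges not covered by }S\}.$$

The minimizers of this expression are exactly the minimum vertex covers. This proves NP-hardness.

All weights and $\tau$ are polynomially bounded. Thus inverse polynomial values of $\epsilon$ and $\delta$ would give a policy whose expected cost is within $1/4$ of the optimum. Run this policy on blank observations and record its schedule. The expected cost of the schedule is at most that of the policy. Since costs are integers, Markov's inequality shows that the schedule is optimal with probability at least $3/4$. A fully polynomial scheme would therefore find a minimum vertex cover in randomized polynomial time. $\square$
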